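\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\title{Sharper Exponents for the Benefit of Depth\\ in Low-Dimensional ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove stronger depth separations for ReLU classifiers in fixed input dimension $n$. Counting linear regions shows that replacing $L$ hidden layers of width $w$ by $d$ hidden layers can require width $w^{L/d}$. For $n\ge2$ and $2\le d<L$ we raise the exponent to $(n-1)\lfloor\frac{L-2}{d-1}\rfloor+\frac{L-1}{d-1}$, up to logarithmic factors in the width, already on finite data sets. For $d=2$ this is $n(L-2)+1$, and no finite data set gives a larger exponent. We also give planar problems that are solved with width $4$ and depth $m+2$ but need width $\frac12 6^{\lfloor m/(d-1)\rfloor}$ at depth $d$. On the line, we show that going from $d+1$ hidden layers to $d$ costs width $\Theta(w^{3/2})$ in the worst case, uniformly in $d\ge2$.

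The proofs combine space folding with a parameter count that is repeated at every layer.
\end{abstract}

\section{Introduction}

We study how much width a ReLU classifier needs in order to make up for missing depth, when the input dimension is fixed. Throughout, \emph{depth} is the number of hidden layers, weights are arbitrary real numbers, and to \emph{solve} a problem is to classify it with zero error.

\citet{AG} gave planar problems, indexed by $m$, that are solved with width $4$ and depth $m+O(1)$ and that need width $2^{m/(2d)}$ at depth $d$. The strongest bounds we know of in the literature on fixed dimension come from sawtooth functions. For $d\ge2$ they show that imitating depth $L$ and width $w$ can require width of order $w^{L/d}$. Our main theorem improves this exponent for every pair of depths $2\le d<L$.

\begin{theorem}[Depth Separation]\label{thm:main}
Fix $n\ge2$ and $L\ge3$, and for $2\le d<L$ put
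\[
E(d)=(n-1)\Big\lfloor\frac{L-2}{d-1}\Big\rfloor+\frac{L-1}{d-1}.
\]
For every sufficiently large $w$ there are a finite set $X_w\subset\R^n$ and a problem $f_w:X_w\to\{-1,1\}$ such that:
\begin{enumerate}
\item[a] {[Smaller depth forces large width]} For $2\le d<L$, every network of depth $d$ that solves $f_w$ has width at least $w^{E(d)}/(\log_2w)^{11}$.
\item[b] {[A deep solution]} Some network of depth $L$ and width $w$ solves $f_w$.
\item[c] {[Optimality at depth two]} The exponent $E(2)=n(L-2)+1$ is the best possible. Every finite problem in $\R^n$ that is solved with depth $L$ and width $w$ is also solved with depth $2$ and width $L(w+1)^{E(2)}$.
\end{enumerate}
\end{theorem}

In the plane, the exact exponent for passing to two hidden layers is therefore $2L-3$, where the sawtooth gives $L/2$. The next theorem keeps the setting of Amrami and Goldberg, with width $4$ and growing depth. It raises their base $2^{1/(2d)}$ to $6^{1/(d-1)}$.

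\begin{theorem}[Width Four]\label{thm:four}
There are problems $g_1,g_2,\ldots:\R^2\to\{-1,1\}$ such that:
\begin{enumerate}
\item[a] No network of depth $1$ solves $g_m$. A network of depth $d\ge2$ that solves it has width at least $\frac12\,6^{\lfloor m/(d-1)\rfloor}$.
\item[b] Some network of depth $m+2$ and width $4$ solves $g_m$.
\end{enumerate}
\end{theorem}

The sawtooth is not extremal even on the line. For adjacent depths it gives the exponent $1+1/d$, which tends to $1$. The true exponent does not depend on $d$.

\begin{theorem}[The Line]\label{thm:line}
There are absolute constants $c,C>0$ such that for all $d\ge2$ and $w\ge1$:
\begin{enumerate}
\item[a] Some finite problem in $\R$ is solved with depth $d+1$ and width $w$, but needs width at least $cw^{3/2}$ at depth $d$.
\item[b] Every network on $\R$ of depth $d+1$ and width $w$ is equal, on all of $\R$, to a network of depth $d$ and width at most $Cw^{3/2}$.
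\end{enumerate}
\end{theorem}

Like the theorem of Amrami and Goldberg, these results concern zero error. We claim no average-case bounds. The problems in Theorems~\ref{thm:main} and~\ref{thm:line} involve generic choices, and their deep solutions use large weights.

\section{Related Work}

\citet{T15,T16} separated depths by counting the oscillations of an iterated sawtooth. \citet[Theorem 3.1]{ABMM} refined this to a lower bound of $\frac12dw^{L/d}-1$ units. \citet{MPCB} introduced folding to create many linear regions, and \citet{STR} showed that the maximal number of regions on a line is $(w+1)^L$ for $w\ge3$. At width $4$, counting pieces along a line therefore cannot give a base above $5^{1/d}$. \citet{AG} apply region counting and folding to regular polygons.

In growing dimension, \citet{ES} separated two hidden layers from one, and \citet{KM} proved a tradeoff for Boolean inputs. The work closest to ours is that of \citet{Saf}. He separates depth $d+1$ and width $O(n^4)$ from depth $d$ and width $2^n/(2nd)$, with constant $L_2$ error. For fixed $n$ this bound is a constant. We take our basic scheme from him: place tiny copies of a problem in general position, and pass to a copy on which a layer of the shallow network is affine. His exact separation also uses points near which one hidden layer does not suffice, an obstruction that goes back to \citet{MB}. Our main addition is control of the \emph{next} layer during this step (Lemmas~\ref{lem:fold} and~\ref{lem:step}).

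\citet{BHRSY} showed that two hidden layers represent every ReLU network, so for $d\ge2$ only the width is in question. Our upper bounds adapt known devices. Theorem~\ref{thm:main}c penalizes wrong activation patterns, as do \citet{KSR} and \citet{VS}. Theorem~\ref{thm:line}b passes many hat functions through one unit, as do \citet{DDFHP}.

The last step in the proof of Lemma~\ref{lem:stripes} follows the strategy that \citet{MPS} used for discrete X-rays in generic directions. We prove the cruder variant that we need, with a random labelling in the manner of \citet{CCV}. Lemma~\ref{lem:rank} uses the energy estimate for projections of \citet{Kau}.

\section{Background}

\subsection{Networks and problems}

Let $\sigma(t)=\max\{t,0\}$. A network of depth $d$ and width $W$ is a map
$F=A_{d+1}\circ\sigma\circ A_d\circ\cdots\circ\sigma\circ A_1$,
where the $A_i$ are affine and each hidden layer has at most $W$ units. Under composition, depths add. A \emph{problem} is a map $f:X\to\{-1,1\}$ with $X\subseteq\R^n$, and it is \emph{finite} if $X$ is. The network solves $f$ if $F>0$ on $f^{-1}(1)$ and $F\le0$ on $f^{-1}(-1)$.

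The \emph{ramp} $\phi(t)=\sigma(t)-\sigma(t-1)$ uses two units. A steep ramp computes the indicator of a halfspace on any set at positive distance from its boundary.

\subsection{Switching units}

A function \emph{cuts} a set if it takes both a positive and a negative value there. A unit \emph{switches} on a set if its pre-activation cuts it. The network is in \emph{state} $(i,q)$ on a set if no unit in layers $1,\dots,i-1$ switches there and at most $q$ units in layer $i$ do. Here $q$ is real. States pass to subsets, and state $(i,0)$ implies state $(i+1,W)$.

In state $(i,q)$ the pre-activations of layer $i$ are affine on the set. Each pre-activation of layer $i+1$, or the output if $i=d$, then has the form
\begin{equation}\label{eq:form}
\psi=\lambda+\sum_\beta b_\beta\,\sigma(\mu_\beta).
\end{equation}
Here $\lambda$ is affine, $\beta$ runs over the switching units of layer $i$, the $\mu_\beta$ are their pre-activations, and the $b_\beta$ are weights of the network.

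\subsection{Folding transformations}

Let $B$ be a convex body. A \emph{fold} of $B$ is a depth $1$ network $\Phi:\R^n\to\R^n$ together with invertible affine maps $S_1,\dots,S_K$ such that the sets $S_i(B)$ are disjoint subsets of $B$ and $\Phi\circ S_i$ is the identity on $B$. These sets are the \emph{children} of $B$.

The \emph{cells of level $t$} are the sets $S_{i_1}\circ\cdots\circ S_{i_t}(B)$. The iterate $\Phi^t$ maps each of them affinely onto $B$, and we call this map its \emph{local coordinates}. In local coordinates every cell has the same $K$ children as $B$.

\subsection{Counting parameters}

\begin{lemma}\label{lem:count}
Let $\psi_1^\theta,\dots,\psi_N^\theta$ be affine functions on $\R^n$ whose coefficients are polynomials in $\theta\in\R^P$, where $P<N$. For almost every $(p_1,\dots,p_N)\in(\R^n)^N$ and all sufficiently small $\rho>0$, there is no $\theta$ such that $\psi_a^\theta$ cuts $p_a+\rho[0,1]^n$ for every $a$.
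\end{lemma}

\begin{proof}
Let $Z$ be the set of $(x_1,\dots,x_N)$ such that, for some $\theta$, each $\psi_a^\theta$ is nonconstant and vanishes at $x_a$. Solve each equation for one coordinate of $x_a$. This covers $Z$ by the images of finitely many rational maps in $P+(n-1)N<nN$ variables. The $nN$ components of such a map are algebraically dependent. So $Z$ lies in the zero set of a nonzero polynomial, which is closed and has measure zero. For $(p_a)$ outside this set and small $\rho$, the product of the cubes misses $Z$.
\end{proof}

\section{Main Proof}

We first prove Theorem~\ref{thm:main}, and then Theorems~\ref{thm:four} and~\ref{thm:line}. The lemmas stated here are proved in Section~\ref{sec:lemmas}.

\subsection{The problems $f_w$}

Let $k=2^\ell$ be the largest power of two with $(2n+2)k\le w$. We assume that $k$ is large in terms of $n$ and $L$, on which implied constants may depend. The construction has two ingredients.

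\begin{lemma}\label{lem:fold}
There is a fold $\Phi$ of $B=[0,1]^n$ of width $(2n+2)k$ with $k^n$ children such that:
\begin{enumerate}
\item[(i)] An affine function cuts at most $2^{n+1}$ children.
\item[(ii)] Let $1\le q\le k/\ell^6$, and let at most $q$ affine functions $\mu_\beta$ be given. Then at least half of the children can be declared \emph{good} so that no $\mu_\beta$ cuts a good child, and every function of the form \eqref{eq:form} with these $\mu_\beta$ cuts at most $\ell^3q$ good children.
\end{enumerate}
\end{lemma}

The bound in (ii) is linear in $q$, although such a function may have on the order of $q^n$ linear regions.

\begin{lemma}\label{lem:stripes}
For every integer $h\ge1$ there is a finite planar problem that no network of depth $1$ and width $2^h$ solves, but that is solved by a network of depth $2$ and width $8h^2+8$ without output bias.
\end{lemma}

Take $N=n\lceil k/\ell^6\rceil+1$ points on the curve $(t,t^2,\dots,t^n)$, $0<t<1$. Any $n+1$ of them are affinely independent, and this is an open condition. So we can surround them by small cubes $Q_1,\dots,Q_N\subset B$ such that no hyperplane meets more than $n$ of the cubes, and their projections to the first axis are disjoint.

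Take the problem of Lemma~\ref{lem:stripes} with $h=nL\ell$, regard it as lying in $\R^2\times\{0\}^{n-2}$, and put a scaled translate of it in each $Q_i$. Call the union the \emph{top problem}. Put $m=L-2$. The problem $f_w$ consists of one copy of the top problem, in local coordinates, in every level $m$ cell of the fold of Lemma~\ref{lem:fold}.

\subsection{A network of smaller depth must be wide.}

We prove Theorem~\ref{thm:main}a. Write $m=j(d-1)+r$ with $j\ge1$ and $0\le r\le d-2$, and set
\[
s=\Big\lfloor\frac{d-1}{r+1}\Big\rfloor\ge1,\qquad \gamma=\frac{k^{1/s}}{\ell^6}.
\]
Then $E(d)=nj+\frac{r+1}{d-1}\le nj+\frac1s$ and $1\le\gamma\le\gamma^s\le k/\ell^6$. Suppose that a network of depth $d$ and width $W\le k^{E(d)}/\ell^{10}$ solves $f_w$. Then
\begin{equation}\label{eq:W}
W/k^{nj}\le\gamma/\ell^4 .
\end{equation}

If the network is in state $(i,q)$ on a cell, Lemma~\ref{lem:fold} offers two moves.
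\begin{itemize}
\item[(A)] On some child the state is $(i,\,2^{n+1}q/k^n)$. This follows by averaging (i) over all children.
\item[(B)] If $1\le q\le k/\ell^6$ and $i<d$, then on some child the state is $(i+1,\,2\ell^3qW/k^n)$. This follows by applying (ii) to each unit of layer $i+1$ and averaging over the good children.
\end{itemize}

For $0\le i\le d-1$ write $i=a(s+1)+e$ with $0\le e\le s$. We claim that on some cell of level $ij+a$ the state is $(i,\gamma^e)$ if $e\ge1$, and $(i,0)$ if $e=0$. For $i=0$ we read this as an empty condition on $B$. Assume the claim for some $i<d-1$.

If $e=0$, start from state $(i+1,W)$ and apply (A) $j$ times. If $e\ge1$, apply (B) once and then (A) $j-1$ times. In both cases we descend $j$ levels, and no unit in layers $1,\dots,i$ switches. By \eqref{eq:W}, the number of switching units in layer $i+1$ is at most
\[
2^{(n+1)j}\,\ell^3\gamma^e\,W/k^{nj}\le\gamma^{e+1}.
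\]
This is the claim for $i+1$ if $e<s$. If $e=s$, apply (A) once more. Since $\gamma^{s+1}\le\gamma^{2s}\le k^2/\ell^{12}$ and $n\ge2$, the number of switching units falls below $1$. The state is then $(i+1,0)$, as required.

Now take $i=d-1$. As $d-1<(r+1)(s+1)$, we have $a\le r$, so the cell has level at most $m$. Hence the state is $(d-1,k/\ell^6)$ on some cell of level $m$. In its local coordinates, the hyperplanes of the switching units of layer $d-1$ meet fewer than $N$ of the cubes $Q_i$. On a remaining cube the first $d-1$ layers are affine. There the network agrees with one of depth $1$ and width $W\le k^{nL}=2^h$, contrary to Lemma~\ref{lem:stripes}.

So $W>k^{E(d)}/\ell^{10}$, which is at least $w^{E(d)}/(\log_2w)^{11}$ for large $w$. \qed

\subsection{Depth $L$ and width $w$ suffice.}

We prove Theorem~\ref{thm:main}b. For each cube $Q_i$, take the depth $2$ network of Lemma~\ref{lem:stripes}, adjusted to the copy in $Q_i$. Let $[a_i,b_i]$ be the projection of $Q_i$ to the first axis. Subtract
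\[
M\big(\sigma(a_i-x_1)+\sigma(x_1-b_i)\big)
\]
from every pre-activation in its second layer. For large $M$ the output is unchanged on $Q_i$ and is zero at all data points in the other cubes. The sum of these $N$ networks solves the top problem, with width $N(8h^2+10)=O(k/\ell^4)\le w$. Composing it with $\Phi^m$ solves $f_w$ with depth $m+2=L$ and width $w$. \qed

\subsection{The exponent at depth two cannot be raised.}

We prove Theorem~\ref{thm:main}c. Let $F$ have depth $L$ and width $w$, and let $X$ be finite. Call a unit \emph{on} if its pre-activation is positive, and \emph{off} otherwise. Choose $\delta>0$ below every positive pre-activation that occurs on $X$.

An arrangement of $w$ hyperplanes has at most $\sum_{i\le n}\binom wi\le(w+1)^n$ regions \citep{Zas}. Apply this layer by layer to the hyperplanes on which the pre-activations equal $\delta$. It shows that the first $L-2$ layers have at most $(w+1)^{n(L-2)}$ on/off patterns on $X$.

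For each such pattern $\pi$, replace its on units by the identity and its off units by zero. The pre-activation of each unit $\alpha$ in layers $1,\dots,L-1$ becomes an affine function $\mu^\pi_\alpha$ of the input. Define
\[
v_\pi=\sum_{\alpha\text{ on in }\pi}\sigma(\delta-\mu_\alpha^\pi)+\sum_{\alpha\text{ off in }\pi}\sigma(\mu_\alpha^\pi).
\]
If $x\in X$ has pattern $\pi$, then $v_\pi(x)=0$. Otherwise $v_\pi(x)>0$, because in the first layer where the patterns differ the $\mu^\pi_\alpha(x)$ are the true pre-activations.

For each $\pi$, the new first layer contains the summands of $v_\pi$ and the units $\sigma(\mu_\alpha^\pi)$ for $\alpha$ in layer $L-1$. The new second layer contains a copy of layer $L$ that reads the latter units, with $Mv_\pi$ subtracted from its pre-activations. For large $M$, at each $x\in X$ all copies vanish except the correct one. Give every copy the output weights of $F$, and add the output bias once. The result equals $F$ on $X$ and has width at most $(L-1)w(w+1)^{n(L-2)}$. \qed

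\subsection{Four units give a fold with six children.}

We prove Theorem~\ref{thm:four}.

\begin{lemma}\label{lem:six}
A disk $D\subset\R^2$ centered at the origin has a fold $\Psi$ of width $4$ with six children, such that every line meets at most two cells of each level.
\end{lemma}

Let
\[
T(x,y)=\max\{x,y,0\}+\min\{x,y,0\}-\tfrac23(x+y),
\]
and let $g_m=1$ exactly where $T\circ\Psi^m>0$.

No depth $1$ network $H$ classifies $D$ as $T$ does. Indeed, $T$ is odd and positively homogeneous, and it equals $1/3$ at $(1,0)$, $(0,1)$ and $(-1,-1)$. So $H(z)-H(-z)$ would be positive at small positive multiples of these three vectors, whose sum is zero. But $H(z)-H(-z)$ is linear near the origin, since $\sigma(t)-\sigma(-t)=t$ and every unit with nonzero bias is affine there. Restricting to a cell of level $m$ now shows that depth $1$ cannot solve $g_m$.

Let $d\ge2$ and $j=\lfloor m/(d-1)\rfloor$, and consider a network of depth $d$ and width $W<6^j/2$. If its state on a cell is $(i,W)$, the switching units of layer $i$ cut at most $2W$ of the $6^j$ cells that lie $j$ levels below. On a remaining one the state is $(i,0)$. After $d-1$ such rounds, we find a cell of level $m$ on which the network agrees with one of depth $1$. So it does not solve $g_m$, which proves (a).

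For (b), the four units $\sigma(\pm(x+y))$, $\sigma(\pm(x-y))$ give $x+y$, $\max\{x,y\}$ and $\min\{x,y\}$ as linear combinations. The four units $\sigma(\max\{x,y\})$, $\sigma(-\min\{x,y\})$, $\sigma(\pm(x+y))$ then give $T$. Hence $T\circ\Psi^m$ has depth $m+2$ and width $4$. \qed

\subsection{On the line, removing a layer costs width $w^{3/2}$.}

We prove Theorem~\ref{thm:line}. Here the positions of the children will depend on a tag carried by their parent.

\paragraph{The problem.}
By decreasing $c$ we may assume $w\ge4\cdot10^4$. Let $k$ now be the largest multiple of $100$ with $4k\le w$, and put $q=k/100$ and $W=\lfloor k^{3/2}/100\rfloor$. For $u,v\in\{1,\dots,k\}$ take $z_{uv}$ within $1/(8k)$ of $(v-\frac12)/k$, and take $0<\rho<1/(8k)$.

The cell of level $0$ is $[0,1]$, with tag $1$. The local coordinate of a cell is its increasing affine map onto $[0,1]$. In this coordinate, a cell with tag $u$ has the children $[z_{uv},z_{uv}+\rho]$ for $1\le v\le k$, and child $v$ has tag $v$. The problem consists of the points $t/k$, $1\le t\le k$, with labels $(-1)^t$, in the local coordinate of every cell of level $d$. We choose the $z_{uv}$ and $\rho$ by the following lemma.

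\begin{lemma}\label{lem:step}
The $z_{uv}$ and $\rho$ can be chosen so that the following holds for every network of depth $d$ and width $W$ and every $1\le i<d$. If the state is $(i,q)$ on $k/2$ cells of level $i$ with distinct tags, then it is $(i+1,q)$ on $k/2$ cells of level $i+1$ with distinct tags.
\end{lemma}

\paragraph{Depth $d$ and width $W$ do not suffice.}
A unit of the first layer switches on at most one cell of level $1$. So the state is $(1,q)$ on all but $W/q\le\sqrt k$ of these $k$ cells. By Lemma~\ref{lem:step} and induction, the state is $(d,q)$ on some cell of level $d$. There the output has at most $q+1$ affine pieces. In a solution, no piece could contain three consecutive data points. This would give $k\le2(q+1)$, which is false.

\paragraph{Depth $d+1$ and width $4k$ suffice.}
Suppose that the local coordinate $x$ and the one-hot encoding of the tag $u$ are affine functions of the previous layer. Then so is each $z_{ut}$. If $x$ lies in child $v$, we have
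\[
\phi\big(4k(x-t/k)\big)=\mathbf 1[v>t]\quad(1\le t\le k),\qquad
\sum_{t=1}^k\phi\Big(\frac{x-z_{ut}}\rho\Big)=v-1+\frac{x-z_{uv}}\rho .
\]
So the new local coordinate and the one-hot encoding of $v$ are affine functions of a layer of $4k$ units. After $d$ such layers, a last layer with units $\sigma(x-t/k)$, $0\le t<k$, interpolates the labels. This proves (a).

\paragraph{The upper bound.}
For (b) we replace the first three hidden layers by two. There are fewer than $(w+1)^2$ points between which all pre-activations of the third layer are affine. Let $s=\lceil\sqrt w\rceil$ and call every $s$-th of these points a \emph{node}. Add two more nodes at each end, beyond these points and all breakpoints of the third layer's outputs. This gives $O(w^{3/2})$ nodes $t_1<t_2<\cdots$. The new first layer consists of all $\sigma(x-t_i)$ and $\sigma(t_1-x)$. With the constants, these span the space $V$ of continuous piecewise linear functions that break only at nodes.

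Let $g$ be the output of a unit in the old third layer. It has at most $2s$ breakpoints in each $(t_i,t_{i+1})$. For such a breakpoint $\xi$, with slope jump $a_\xi$, let $\psi_\xi\in V$ equal $|a_\xi|(x-\xi)$ at $t_i$ and $t_{i+1}$, and vanish outside $(t_{i-1},t_{i+2})$. Away from the nodes, $\sigma(\psi_\xi)$ breaks only at $\xi$, with slope jump $|a_\xi|$. Therefore
\[
g-\sum_\xi\sign(a_\xi)\,\sigma(\psi_\xi)\in V .
\]
Group the $\xi$ by $i\bmod3$, by the sign of $a_\xi$, and by their order within their interval. In each of the at most $12s$ groups, the $\psi_\xi$ are nonzero on disjoint sets, so $\sum\sigma(\psi_\xi)=\sigma(\sum\psi_\xi)$ is a single unit. Two more units carry the remainder in $V$. Thus a new second layer of $w(12s+2)$ units gives all outputs of the old third layer as linear combinations, which we absorb into the next affine map. \qed

\section{Proofs of Lemmas}\label{sec:lemmas}

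\subsection{Lemma~\ref{lem:fold}}

Divide $B$ into $k^n$ equal cubes, and let $G$ be the set of their centers. We will move each center by an amount that depends on the halfspaces containing it. The next lemma provides halfspaces for which these movements are largely independent.

\begin{lemma}\label{lem:rank}
There are $k$ halfspaces, with boundaries avoiding $G$, that have the following property. If $U\subseteq G$ satisfies
\begin{equation}\label{eq:energy}
\sum_{g'\in U\setminus\{g\}}\frac1{\|g-g'\|_2}\le\frac k{\ell^2}\qquad\text{for all }g\in U,
\end{equation}
then their indicators, restricted to $U$, span a space of dimension at least $|U|/4$.
\end{lemma}

\begin{proof}
Choose the halfspaces $\{\langle\theta,x\rangle\le t\}$ independently, with $\theta$ uniform on the unit sphere and $t$ uniform in $[-n-1,n+1]$. Almost surely their boundaries avoid $G$. There is a constant $c_n$ such that $\Pr[|\langle\theta,z\rangle|\le\tau]\le c_n\tau/\|z\|_2$ for all $z\neq0$ and $\tau>0$. Put $\tau=\ell^2/(4c_nk)\le1$.

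Fix a nonempty $U$ satisfying \eqref{eq:energy}. Call $g\in U$ \emph{isolated} if $|\langle\theta,g-g'\rangle|>\tau$ for all other $g'\in U$. Each $g$ fails to be isolated with probability at most $1/4$. So with probability at least $1/2$, at least half of $U$ is isolated.

Fix such a $\theta$. For isolated $g$, all $t\in(\langle\theta,g\rangle,\langle\theta,g\rangle+\tau)$ select the same subset of $U$. These intervals are disjoint. The subsets are nonempty and strictly nested, so their indicators are linearly independent. At least $|U|/4$ of them lie outside any given space of dimension below $|U|/4$.

Hence, as long as the span has dimension below $|U|/4$, the next halfspace enlarges it with conditional probability at least $p=|U|\tau/(16(n+1))$. We have $kp=\Omega(|U|\ell^2)$, and in particular $|U|/4\le kp/2$. By comparison with a binomial variable and the Chernoff bound, $U$ fails with probability at most $e^{-kp/8}$. There are at most $2^{n\ell u}$ sets of size $u$, and $\sum_{u\ge1}2^{n\ell u}e^{-\Omega(u\ell^2)}<1$ for large $k$.
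\end{proof}

\paragraph{The fold.}
Take these $k$ halfspaces and the $n(k-1)$ halfspaces $\{x_i>t/k\}$, $1\le t<k$. For $g\in G$, let $v(g)$ be the vector of their indicators at $g$, with an extra coordinate $1$. Note that $g$ is a linear function of $v(g)$. Write $\rank U$ for the rank of $\{v(g):g\in U\}$. These are distinct $0/1$ vectors, so $|U|\le2^{\rank U}$.

For a small matrix $A$ and a small $\rho>0$, define
\[
p_g=g+Av(g),\qquad S_g(y)=p_g+\rho y,\qquad C_g=S_g(B).
\]
Then $C_g$ lies inside the grid cube of $g$, and strictly on the same side of every boundary as $g$. One ramp per halfspace computes $v(g)$ on $C_g$, and hence $p_g$. Another $n$ units carry $x=\sigma(x)$. So one layer of $2k+2n(k-1)+n\le(2n+2)k$ units computes $\Phi(x)=(x-p_g)/\rho$ on every $C_g$.

We choose $A$ and $\rho$ so that the following holds.
\begin{quote}
$(*)$ Let $U\subseteq G$, let $\lambda_0,\dots,\lambda_s$ be affine, and let $\varepsilon_{ig}\in\{0,1\}$. If $\lambda_0+\sum_{i=1}^s\varepsilon_{ig}\lambda_i$ cuts $C_g$ for every $g\in U$, then $\rank U\le(n+1)(s+1)$.
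\end{quote}
It suffices to exclude sets $U$ with independent $v(g)$ and $|U|>(n+1)(s+1)$. For such $U$ the affine map $A\mapsto(p_g)_{g\in U}$ is onto. The $\lambda_i$ have $(n+1)(s+1)$ coefficients in total. So Lemma~\ref{lem:count} excludes each choice of $(U,s,\varepsilon)$ for almost every $A$ and all small $\rho$. There are finitely many choices, which gives $(*)$. Its case $s=0$ proves (i).

\paragraph{The good children.}
Let $q$ and the $\mu_\beta$ be as in (ii). Let $\delta_0$ be the power of $1/2$ with $\ell^2q\le1/\delta_0<2\ell^2q$. Then $1/\delta_0<2k/\ell^4\le k$. Consider the dyadic subcubes of $B$ of side $\delta\in[\delta_0,1]$. Call such a cube \emph{crowded} if at least $\delta/\delta_0$ of the $\mu_\beta$ cut it.

A nonconstant affine function cuts at most $n+1$ cubes in each column along the axis of its largest coefficient in absolute value. So it cuts at most a fraction $(n+1)\delta$ of the cubes of side $\delta$. At each of the at most $\ell+1$ scales, the fraction of crowded cubes is therefore at most $(n+1)q\delta_0\le(n+1)/\ell^2$.

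Call a child good if it lies in no crowded cube. At least half of the children are good. No $\mu_\beta$ cuts a good child, because none cuts an uncrowded cube of side $\delta_0$.

\paragraph{Counting the children that are cut.}
Let $\psi$ have the form \eqref{eq:form}, and let $U_0$ be the set of $g$ for which $C_g$ is good and is cut by $\psi$. For every dyadic cube $Q$ of side $\delta\ge\delta_0$,
\begin{equation}\label{eq:rank}
\rank(U_0\cap Q)\le(n+1)\,\delta/\delta_0 .
\end{equation}
Indeed, if $Q$ meets $U_0$, then at most $\delta/\delta_0-1$ of the $\mu_\beta$ cut $Q$. Each of them contributes either $0$ or $b_\beta\mu_\beta$ to $\psi$ on a good child. The other terms of $\psi$ sum to one affine function on $Q$, and $(*)$ applies.

In particular, a dyadic cube of side $\delta_0$ contains at most $2^{n+1}$ points of $U_0$. Keep one point from each occupied cube. Then sort the cubes by the parities of their $n$ indices, and keep the class with the most points. This gives $U_1\subseteq U_0$ with $|U_1|\ge2^{-2n-1}|U_0|$, whose points are at least $\delta_0$ apart in the maximum norm.

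We show by induction on the side $\delta$ of $Q$ that
\[
|U_1\cap Q|\le4(n+1)\,\delta/\delta_0 .
\]
This is clear for $\delta=\delta_0$. For larger $\delta$, let $U=U_1\cap Q$ and $g\in U$. For dyadic $\eta\in[\delta_0,\delta/2]$, the points $g'\in U$ with $\eta\le\|g-g'\|_\infty\le2\eta$ lie in at most $5^n$ dyadic cubes of side $\eta$. By induction they contribute at most $4(n+1)5^n/\delta_0$ to the sum in \eqref{eq:energy}. These ranges cover $U\setminus\{g\}$, so the whole sum is $O(\ell/\delta_0)=O(k/\ell^3)$. Thus \eqref{eq:energy} holds. Lemma~\ref{lem:rank} gives $|U|\le4\rank U$, and \eqref{eq:rank} completes the induction.

Taking $Q=B$ gives $|U_0|=O(1/\delta_0)=O(\ell^2q)$, which is at most $\ell^3q$ for large $k$. \qed

\subsection{Lemma~\ref{lem:stripes}}

Let $\kappa=4h^2+2$, and let $y_1,\dots,y_\kappa$ be algebraically independent over $\mathbb Q$. Off the \emph{grid lines} $x=\pm1$ and $y=y_i$, define
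\[
\chi(x,y)=\sign\Big((x-1)(x+1)\prod_{i=1}^\kappa(y-y_i)\Big).
\]
On any finite set that avoids the grid lines, $\kappa+2$ ramps compute the number $\nu$ of negative factors. A linear combination of the units $\sigma(\nu-t)$, $-1\le t\le\kappa+1$, then gives $\chi=(-1)^\nu$. This network has width $8h^2+8$ and no output bias.

It remains to find a finite restriction of $\chi$ that cannot be solved with depth $1$ and width $2^h$. Suppose that there is none.

\paragraph{Passing to a limit.}
Take increasing finite sets $X_t$ that avoid the grid lines and have dense union. Let $H_t=c_t+\sum_{i\le2^h}c_{ti}\sigma(\mu_{ti})$ solve $\chi$ on $X_t$. Normalize the coefficient vector of each $\mu_{ti}$ to length one, and pass to a subsequence on which $\mu_{ti}\to\mu_i\ne0$. Let $\Omega$ be the complement of the grid lines and the zero sets of the $\mu_i$. At each point of $\Omega$, for large $t$, the function $H_t$ agrees with
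\[
\widetilde H_t=c_t+\sum_ic_{ti}\,\mu_{ti}\,\frac{1+\sign\mu_i}2 .
\]
These functions lie in the finite-dimensional space of functions on $\Omega$ of the form $\lambda_0+\sum_i\lambda_i\sign\mu_i$, with all $\lambda_i$ affine. They are nonzero for large $t$, being eventually positive at a fixed data point in $\Omega$ with label $1$. Normalize them in this space and take a convergent subsequence. After collecting terms, the limit is
\[
H=\lambda_0+\sum_{\mu\in\mathcal L}\lambda_\mu\sign\mu\ \not\equiv\ 0 .
\]
Here $\mathcal L$ consists of at most $2^h$ distinct lines, each identified with a defining affine function, and every $\lambda_\mu$ is a nonzero affine function. By density and continuity, $\chi H\ge0$ on $\Omega$.

Some line of $\mathcal L$ is not horizontal. Otherwise, on all but finitely many horizontal lines, $H$ would be affine in $x$. The sign condition would make it vanish at $x=\pm1$, giving $H\equiv0$.

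\paragraph{Lines must meet at the heights $y_i$.}
Let $P=(\pm1,y_i)$. For all but finitely many directions $v$,
\[
J(v):=\lim_{t\downarrow0}H(P+tv)=c_P+\sum_{\mu\in\mathcal L:\ \mu(P)=0}\lambda_\mu(P)\sign\mu(P+v),
\]
where $c_P$ does not depend on $v$. So $J(v)+J(-v)=2c_P$. Near $P$, the function $\chi$ has equal signs in opposite directions, and it takes both signs. This forces $c_P=0$. Then $J(v)$ and $J(-v)$ have the same weak sign and sum to zero, so $J=0$.

If the line $y=y_i$ is some $\mu\in\mathcal L$, comparing directions just above and just below it gives $\lambda_\mu(P)=0$. This holds for both choices of $P$, so $\lambda_\mu$ vanishes on that line. In any case, for all but finitely many $x$, the limits of $H$ at $(x,y_i)$ from above and from below both equal
\[
\lambda_0(x,y_i)+\sum_{\mu\ne\{y=y_i\}}\lambda_\mu(x,y_i)\sign\mu(x,y_i).
\]
Since $\chi$ changes sign across $y=y_i$, this expression is zero.

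Suppose that a non-horizontal $\mu\in\mathcal L$ meets no other non-horizontal line of $\mathcal L$ at height $y_i$. The affine formulas for the expression on the two sides of the crossing differ by $\pm2\lambda_\mu(\cdot,y_i)$. So $\lambda_\mu$ vanishes on $y=y_i$. As $\lambda_\mu\ne0$, this happens for at most one $i$.

Form a graph on the non-horizontal lines of $\mathcal L$, joining two lines by an edge of color $i$ if they meet at height $y_i$. It has between $1$ and $2^h$ vertices, and every vertex sees at least $\kappa-1>4h^2$ colors. We show that this is impossible.

\paragraph{Two spanning trees.}
There is a vertex set $U$ with $|U|\ge2$ such that every partition of $U$ into two nonempty parts is crossed by more than $4h$ colors. Otherwise we could repeatedly split the current set along at most $4h$ colors and keep the smaller part. After at most $h$ steps we would reach a single vertex that sees at most $4h^2$ colors.

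Give each color an independent uniform label in $\{1,\dots,4h\}$. In round $t=1,\dots,2h$, reveal the colors with label $t$ and insert their edges inside $U$. Suppose that there are $z\ge2$ components before a round. More than $4h$ colors leave each component, and none of them has been revealed. So a given component stays unmerged with probability at most $(1-\frac1{4h})^{4h}\le1/e$. The expected number of components after the round is thus at most $z(1+1/e)/2<z/\sqrt2$.

Let $Z$ be the final number of components if that number is at least $2$, and let $Z=0$ otherwise. Then $\mathbb EZ<2^h(\sqrt2)^{-2h}=1$. So the labels $1,\dots,2h$ connect $U$ with probability above $1/2$. By symmetry, so do the other labels. Hence $U$ has two spanning trees with no color in common.

Write the lines of $U$ as $x=a_u+b_uy$. A tree edge $uu'$ of color $i$ gives the equation
\[
(a_u-a_{u'})+y_i(b_u-b_{u'})=0 .
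\]
Fix $u_0\in U$. The two trees give a square homogeneous system in the $2(|U|-1)$ unknowns $a_u-a_{u_0}$ and $b_u-b_{u_0}$. Its determinant is an integer polynomial in the $y_i$. If we substitute $0$ for the colors of the first tree and $1$ for those of the second, the system has only the zero solution. So the polynomial is nonzero, and by algebraic independence so is its value at the actual $y_i$. All lines in $U$ therefore coincide, a contradiction. \qed

\subsection{Lemma~\ref{lem:six}}

The following map uses four units:
\[
\Phi(x,y)=\begin{pmatrix}3\sigma(x)+4\sigma(15-x)-2\sigma(y)-48\\ 3\sigma(y)+4\sigma(15-y)-2\sigma(x)-48\end{pmatrix}.
\]
It vanishes at the six points
\[
p_1,\dots,p_6=(4,4),\ (48,48),\ (-3,12),\ (12,-3),\ (-5,16),\ (16,-5).
\]
Near each $p_i$ it is affine, with Jacobian determinants $-3,5,4,4,-12,-12$ respectively. Let $A_i$ be the inverse of the Jacobian at $p_i$.

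No three of the points are collinear. The last four are the vertices of a trapezoid and lie off the diagonal $x=y$. The lines through two of them meet the diagonal at $x=2$, $9/2$, $59/12$ or $11/2$, and so miss $p_1$ and $p_2$.

We regard directions as points of the projective line. Let $\mathcal D$ be the set of directions of the vectors $p_i-p_j$, $i\neq j$. Choose a basis $u,v$ such that the direction of $v$ is not in $\mathcal D$, and no $A_iu$ is parallel to $v$ or has its direction in $\mathcal D$. Choose disjoint compact neighborhoods $\mathcal U$ of $\mathcal D$ and $\mathcal V$ of the direction of $v$, both avoiding the directions of all $A_iu$.

Define a linear map $M$ by $Mu=\epsilon u$ and $Mv=\epsilon^2v$. Put $\Psi=M^{-1}\Phi$ and $S_i(z)=p_i+A_iMz$, and let $D$ have radius $100$. For small $\epsilon>0$ this is a fold of $D$, and:
\begin{enumerate}
\item No line meets three children.
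\item A line that meets two children has its direction in $\mathcal U$.
\item Each $S_i^{-1}$ sends lines with direction in $\mathcal U\cup\mathcal V$ to lines with direction in $\mathcal V$.
\end{enumerate}
The first two hold because the children shrink to the $p_i$. For the third, $M^{-1}(au+bv)$ is parallel to $\epsilon au+bv$. This direction tends to that of $v$, uniformly on compact sets of directions that avoid $u$.

By 2, 3 and induction on the level, a line with direction in $\mathcal V$ meets at most one cell of each level. Now take any line. If it meets at most one child, pull it back and use induction on the level. If it meets two, both pullbacks have direction in $\mathcal V$, and each accounts for at most one cell. \qed

\subsection{Lemma~\ref{lem:step}}

Index the $k/2$ given cells by their tags $u$. By \eqref{eq:form}, in the local coordinate of cell $u$, a unit $\alpha$ of layer $i+1$ has pre-activation
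\begin{equation}\label{eq:shared}
\lambda_{\alpha u}(x)+\sum_{\beta\in I_u}b_{\alpha\beta}\,\sigma(\mu_{\beta u}(x)),\qquad I_u\subseteq\{1,\dots,W\},\quad|I_u|\le q .
\end{equation}
The weights $b_{\alpha\beta}$ are the same for all $u$, and this is what limits the network. Call one of the $k^2/2$ children \emph{clean} if no unit of layer $i$ switches on it. At most $kq/2$ children are not clean.

\paragraph{A few units switch on few children.}
Put $\Delta=W+k$. We choose the $z_{uv}$ and $\rho$ so that the following holds for every set $T$ of units in layer $i+1$:
\begin{equation}\label{eq:hall}
\#\{\text{clean children on which some unit of }T\text{ switches}\}\le|T|\Delta+kq .
\end{equation}
To see that this is possible, assign to each such child one unit of $T$ that switches on it. On that child, \eqref{eq:shared} is affine. Its coefficients are polynomials in the $|T|W$ weights $b_{\alpha\beta}$, the $|T|k$ coefficients of the $\lambda_{\alpha u}$, and the at most $kq$ coefficients of the $\mu_{\beta u}$. Distinct children sit at distinct entries $z_{uv}$ of the matrix $z$.

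A violation of \eqref{eq:hall} thus gives a system of the kind that Lemma~\ref{lem:count} excludes, for almost every $z$ and all small $\rho$. The system is determined by the tags, the sets $T$ and $I_u$, the assignment, and the signs of the $\mu_{\beta u}$ on the children. There are finitely many possibilities, and they do not depend on $i$ or on the network. So one choice of $z$ and $\rho$ excludes them all.

\paragraph{Choosing the next cells.}
Start with $T$ empty. While some unit of layer $i+1$ switches on more than $2\Delta$ unmarked clean children, add it to $T$ and mark those children. If $M$ children are marked at the end, then $2\Delta|T|\le M\le\Delta|T|+kq$ by \eqref{eq:hall}. So $M\le2kq$.

Each unit of layer $i+1$ switches on at most $2\Delta$ unmarked clean children. Since $k\ge10^4$, we have $\Delta\le k^{3/2}/50$. So at most $2\Delta W/q\le k^2/25$ of these children have more than $q$ switching units in layer $i+1$. Altogether, the state $(i+1,q)$ fails on at most
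\[
\frac{k^2}{200}+\frac{k^2}{50}+\frac{k^2}{25}<\frac{k^2}4
\]
children. More than $k^2/4$ remain. Each tag is carried by only $k/2$ children, so at least $k/2$ distinct tags occur among those that remain. \qed

\section{Conclusion}

In fixed dimension, depth saves more width than region counting detects. We determined the exact exponent in two cases: reducing any depth to two hidden layers on finite problems in dimension $n\ge2$, and removing one of three or more hidden layers on the line. For $n\ge2$ and $d\ge3$ we have no matching upper bound. We also do not know whether $6$ is the largest base attainable with width $4$.

\end{document}
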